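# Removing the condition number from monotone deep equilibrium models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lipschitz constant of a monotone deep equilibrium model (monDEQ) can be bounded without looking at its recurrent weight matrix $W$. The usual guarantees on solver time and generalization, however, deteriorate as $I-W$ becomes ill-conditioned. We show that at any fixed accuracy this dependence can be removed. For every monDEQ of width $h$, Peaceman-Rachford splitting with a suitable step size for each neuron reaches relative error $\epsilon$ on the whole input ball in $O(\sqrt h/\epsilon^2)$ iterations, whatever $W$ is. This count is optimal in both $h$ and $\epsilon$ for such schemes, and the truncated solver satisfies the same Lipschitz bound as the equilibrium. For ReLU networks, we also show that $W$ can be replaced by a matrix of the same size with condition number $O(h/\epsilon^6)$. Finally, we derive a margin bound that holds uniformly over all recurrent weights, biases and monotone 1-Lipschitz activations, with optimal dependence on the width up to a logarithm.

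## 1 Introduction

A monDEQ (Winston & Kolter, 2020) outputs the solution of $z=\sigma(Wz+Ux+b)$, where $I-W$ is strongly monotone with parameter $m$. Pabbaraju et al. (2021) proved that this map is $\|U\|/m$-Lipschitz, and pointed out that $W$ is absent from the bound. Everywhere else in the theory $W$ reappears, typically through the *condition number*

$$\kappa=\|I-W\|/m .$$

The standard analyses of forward-backward and Peaceman-Rachford splitting give $O(\kappa^2\log\frac1\epsilon)$ and $O(\kappa\log\frac1\epsilon)$ iterations, so $\kappa$ acts as the effective depth of the model. The generalization bound of Pabbaraju et al. also grows polynomially with the matrices that parameterize $W$.

Nothing in the architecture limits $\kappa$. We therefore ask: *once the width and the Lipschitz bound are fixed, what can a monDEQ gain by being arbitrarily ill-conditioned?* Compactness shows that some finite depth suffices for a given accuracy, but it does not exclude a depth exponential in the width. Ordinary preconditioning does not settle the matter either. For example, $I+\beta ww^T$ with $w=(1,-1)$ has condition number $\Omega(\beta)$ under every diagonal rescaling.

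We show that ill-conditioning gains very little. Every monDEQ is approximated by $\lceil 3\sqrt h/(2\epsilon^2)\rceil$ unrolled iterations that keep its Lipschitz bound (Theorem 1), and this order is optimal for a natural class of splitting schemes (Theorem 4). Every ReLU monDEQ is close to one of the same width with polynomially bounded $\kappa$ (Theorem 2). The dimensions and the Lipschitz bound alone control generalization (Theorem 3).

All three upper bounds come from one observation. Monotonicity prevents a neuron from having a large activation at one input and a large slack at another. A single rescaling of the neurons therefore makes both quantities moderate at all inputs, even when no rescaling makes the matrix well-conditioned.

## 2 Background and Related Work

**Monotone DEQs** We write $\|\cdot\|$ for the Euclidean and spectral norms. Let $W\in\mathbb R^{h\times h}$, $U\in\mathbb R^{h\times n}$ and $b\in\mathbb R^h$. The condition $I-W\succeq mI$ means $\langle\zeta,(I-W)\zeta\rangle\ge m\|\zeta\|^2$ for all $\zeta$, where $m>0$. We allow neuron $j$ to have any nondecreasing 1-Lipschitz activation $\sigma_j$. Such functions are proximal maps, so

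$$f(x)=\sigma(Wf(x)+Ux+b) \tag{1}$$

has a unique solution (Winston & Kolter, 2020). We call

$$s(x)=(I-W)f(x)-Ux-b$$

the *slack*. If neuron $j$ has pre-activation $a$, then $f_j=\sigma_j(a)$ is nondecreasing in $a$, while $s_j=\sigma_j(a)-a$ is nonincreasing. For ReLU, equation 1 is equivalent to $f\ge0$, $s\ge0$ and $\langle f,s\rangle=0$.

Inputs lie in the ball $\|x\|\le B$. We assume $U\ne0$ and measure errors relative to $r=\|U\|B/m$, which bounds $\|f(x)-f(0)\|$.

**Splitting and preconditioning** Peaceman-Rachford splitting for monotone operators goes back to Lions & Mercier (1979). Sublinear rates for methods of this type are classical (see He & Yuan, 2012). Their constant is the initial distance to a primal-dual solution, which here can grow without limit with $W$. Giselsson & Boyd (2017) select a metric to optimize a linear rate, which still depends on the rescaled condition number. Applegate et al. (2021) balance primal and dual distances with a scalar weight. Closest to our result, Xiong & Freund (2024) use central-path Hessians to rescale a given conic program. Our scaling must instead be fixed before the input is known, and serve all inputs.

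**Bounds that depend on the weights** Pabbaraju et al. (2021) give a PAC-Bayes bound for monDEQs. Fung & Berkels (2024) give a parameter-counting bound for contractive implicit networks, which requires bounds on the parameters and on the contraction factor. Li et al. (2026) study quantization of monDEQ weights. VC dimension avoids weight bounds, but gives $O(h^3)$ already for $h$ densely connected feedforward ReLUs (Bartlett et al., 2019), and can be infinite for smooth monotone activations (Sontag, 1992). Shmalo (2026) removes weight bounds from a law of robustness for two-layer networks.

**Borrowed techniques** Lemma 1 below is the classical extremal argument of John (1948) and Lozanovskii (1969). Rescaling a factorization before discretizing it is an idea from extension complexity (Rothvoß, 2013; Briët et al., 2015). Our use of averaging is inspired by the transducers of Belovs et al. (2024), and the proof of Theorem 4 by the adversary method of Ambainis (2002).

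## 3 Condition-free approximation of monotone DEQs

We first construct the rescaling. We then use it to bound the depth, and afterwards the weights, needed to approximate a monDEQ.

### 3.1 Balancing activations and slacks

**Lemma 1.** *Let $Z,S\subset\mathbb R^h$ be nonempty compact sets, and let $C>0$ satisfy $\sum_j|\zeta_j\eta_j|\le C$ for all $\zeta\in Z$ and $\eta\in S$. Then there is a positive diagonal matrix $D$ such that $\|D^{-1}\zeta\|\le\sqrt h$ on $Z$ and $\|D\eta\|\le C$ on $S$. If $Z$ lies in the unit ball, then also $\|D\|\le1$.*

The proof is in Appendix A. We apply the lemma to the normalized activations and slacks

$$\zeta(x)=\frac{f(x)-f(0)}{r},\qquad \eta(x)=\frac{s(x)-s(0)}{mr}.$$

**Proposition 1.** *Every monDEQ has a positive diagonal matrix $D$ with $\|D\|\le1$ such that, for all $\|x\|\le B$,*

$$\|D^{-1}\zeta(x)\|\le\sqrt h,\qquad \|D\eta(x)\|\le\tfrac32 .$$

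*Proof.* Let $\Delta$ denote the difference between the values at two inputs $x$ and $y$. Since $\Delta f_j\,\Delta s_j\le0$ for each $j$,

$$\sum_j|\Delta f_j\,\Delta s_j|=-\langle\Delta f,\Delta s\rangle\le\langle\Delta f,U\Delta x\rangle-m\|\Delta f\|^2\le\frac{\|U\Delta x\|^2}{4m}.$$

Nonnegativity of the left side recovers the Lipschitz bound, so $\zeta$ and $\eta$ are continuous and $\|\zeta(x)\|\le1$. After normalizing, the inequality reads

$$\sum_j|\Delta\zeta_j\,\Delta\eta_j|\le\frac{\|x-y\|^2}{4B^2}. \tag{2}$$

Now fix $j$ and consider the three inputs $0,x,y$. The two with the smallest and largest pre-activation at neuron $j$ maximize $|\Delta\zeta_j|$ and $|\Delta\eta_j|$ simultaneously. Hence $|\zeta_j(x)\eta_j(y)|$ is at most the sum of $|\Delta\zeta_j\Delta\eta_j|$ over the three pairs. Summing over $j$ and using equation 2 gives

$$\sum_j|\zeta_j(x)\,\eta_j(y)|\le\tfrac14+\tfrac14+1=\tfrac32\qquad(\|x\|,\|y\|\le B). \tag{3}$$

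Apply Lemma 1 to the images of the ball under $\zeta$ and $\eta$. □

### 3.2 Approximation with finite depth

Let $\Lambda=\operatorname{diag}(\alpha_1,\dots,\alpha_h)$ hold one positive step size per neuron. The map $a\mapsto\sigma_j(a)+\alpha_j(a-\sigma_j(a))$ is an increasing bijection of $\mathbb R$. We can therefore define a coordinatewise reflection $R$ by

$$R_j(z-\alpha_js)=z+\alpha_js\qquad\text{for }(z,s)=(\sigma_j(a),\,\sigma_j(a)-a).$$

Each $R_j$ is 1-Lipschitz, because $z$ and $s$ move in opposite directions. For ReLU, $R(v)=|v|$. One Peaceman-Rachford step on input $x$ maps $v$ to $v^+$, where

$$z=(I+\Lambda(I-W))^{-1}\big(R(v)+\Lambda(Ux+b)\big),\qquad v^+=2z-R(v). \tag{4}$$

The inverse exists by monotonicity and does not depend on $x$. With $s=(I-W)z-Ux-b$, the step satisfies

$$R(v)=z+\Lambda s,\qquad v^+=z-\Lambda s. \tag{5}$$

In particular, $v^*(x)=f(x)-\Lambda s(x)$ is a fixed point, and at this point $z=f(x)$.

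For every input we start from the same stored vector $v^{(0)}=v^*(0)$. Let $z^{(0)},z^{(1)},\dots$ be the resulting iterates, and define

$$f_k(x)=\frac1k\sum_{t=0}^{k-1}z^{(t)}.$$

For ReLU, $f_k$ is a weight-tied, input-injected network of width $2h$ and depth at most $k$, with a linear readout from the input and all layers.

**Theorem 1** (Condition-free unrolling). *For every $\Lambda$ and $k$, the map $f_k$ is $\|U\|/m$-Lipschitz. Moreover, every monDEQ has a step matrix $\Lambda$ such that, for all $k\ge1$ and $\|x\|\le B$,*

$$\|f_k(x)-f(x)\|^2\le\frac{3\sqrt h}{2k}\,r^2 .$$

*Proof.* Write $\|v\|_\Lambda^2=v^T\Lambda^{-1}v$. Compare two steps, possibly on different inputs. By equation 5,

$$\begin{aligned}
\|\Delta v^+\|_\Lambda^2&=\|\Delta R(v)\|_\Lambda^2-4\langle\Delta z,\Delta s\rangle\\
&\le\|\Delta v\|_\Lambda^2-4m\|\Delta z\|^2+4\langle\Delta z,U\Delta x\rangle .
\end{aligned} \tag{6}$$

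First apply this to the runs on two inputs, which have the same starting point. Summing over $k$ steps and using Jensen's inequality,

$$m\|\Delta f_k\|^2\le\frac mk\sum_{t<k}\|\Delta z^{(t)}\|^2\le\langle\Delta f_k,U\Delta x\rangle .$$

This proves the Lipschitz bound.

Next compare the run on $x$ with the constant run at $v^*(x)$. Here $\Delta x=0$, so equation 6 gives

$$4m\sum_{t\ge0}\|z^{(t)}-f(x)\|^2\le\|v^*(x)-v^*(0)\|_\Lambda^2 . \tag{7}$$

Take $D$ from Proposition 1, and set $\Lambda=(\omega/m)D^2$ with $\omega=\frac23\sqrt h$. Then

$$\|v^*(x)-v^*(0)\|_\Lambda\le r\sqrt m\left(\frac{\|D^{-1}\zeta(x)\|}{\sqrt\omega}+\sqrt\omega\,\|D\eta(x)\|\right)\le r\sqrt{6m\sqrt h}.$$

Thus $\sum_t\|z^{(t)}-f(x)\|^2\le\frac32\sqrt h\,r^2$, and Jensen's inequality finishes the proof. □

For ReLU, the steps can be chosen from $W$ and $m$ alone. Apply the theorem with $U=I$ and $b=0$, and use positive homogeneity. The iteration started at zero then has squared error at most $\frac{3\sqrt h}{2k}\|Ux+b\|^2/m^2$, for all $U$, $b$ and $x$.

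If accuracy is only needed on average over a distribution on the ball, the steps have a closed form. Assuming the moments are nonzero, take

$$\alpha_j=\sqrt{\frac{\mathbb E\,(f_j(x)-f_j(0))^2}{\mathbb E\,(s_j(x)-s_j(0))^2}} .$$

The right side of equation 7 then has mean at most $4mr^2\sum_j(\mathbb E\zeta_j^2\,\mathbb E\eta_j^2)^{1/2}$. By Cauchy-Schwarz and equation 3 with independent $x$ and $y$, this is at most $6mr^2\sqrt h$. So this rule attains the bound of Theorem 1 in mean square.

The argument also reduces the depth of ordinary networks. Write a feedforward ReLU network with $h$ neurons in total in the form of equation 1, with $W$ strictly lower triangular and output $W_of(x)$. The semidefinite program of Fazlyab et al. (2019), extended to equilibria by Revay et al. (2020), certifies a Lipschitz constant $L>0$ if some positive diagonal $T$ satisfies

$$\|W_o\zeta\|^2\le L^2\|\xi\|^2+2\langle\zeta,T((I-W)\zeta-U\xi)\rangle\qquad\text{for all }\xi,\zeta. \tag{8}$$

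**Corollary 1.** *A feedforward ReLU network satisfying equation 8 is within $\epsilon LB$ on the ball of an $L$-Lipschitz unrolled network $W_of_k$ of width $2h$ and depth at most $\lceil6\sqrt h/\epsilon^2\rceil$.*

The original depth may be as large as $h$. The proof is in Appendix A.

### 3.3 Approximation with bounded weights

We now keep the equilibrium model and change its weights. Let $z_W(u)$ denote the solution of $z=\mathrm{ReLU}(Wz+u)$.

**Theorem 2** (Reconditioning a monDEQ). *Let $I-W\succeq mI$ and $0<\epsilon\le1$. There is a matrix $\bar W\in\mathbb R^{h\times h}$ with $I-\bar W\succeq mI$ and $\|I-\bar W\|\le69\,mh/\epsilon^6$ such that*

$$\|z_{\bar W}(u)-z_W(u)\|\le\frac{\epsilon\|u\|}{m}\qquad\text{for all }u\in\mathbb R^h .$$

The proof is in Appendix B. Only $W$ changes, so the width and the Lipschitz bound are preserved. The perturbation bound of Pabbaraju et al. (2021, Theorem 2),

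$$\|z_{\bar W}(u)-z_W(u)\|\le\|\bar W-W\|\,\|u\|/m^2,$$

cannot give this result, since $\|\bar W-W\|$ may be arbitrarily large.

The two bounds can, however, be combined. Add $\epsilon I$ to $(I-\bar W)/m$ and round its entries to the nearest multiple of $\epsilon/h$. This preserves the monotonicity parameter and adds at most $\frac32\epsilon\|u\|/m$ to the error. Hence $O(\log(2h/\epsilon))$ bits per recurrent weight always suffice.

## 4 Generalization bound without recurrent weights

Consider classifiers $f_o(x)=W_of(x)+b_o$ with $c$ classes. Let

$$L_\gamma(f_o)=\mathbb P\Big[f_o(x)_y\le\gamma+\max_{j\ne y}f_o(x)_j\Big],$$

and let $\hat L_\gamma$ be its empirical version on $M$ independent examples. Let $\mathcal F_L$ consist of all such classifiers of width $h$ with $\|W_o\|\|U\|/m\le L$. There is no bound on $W$, $b$ or $b_o$. The activations may vary within the class, so they may be learned from the data.

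**Proposition 2.** *For $0<\epsilon\le1$, the maps $x\mapsto f_o(x)-f_o(0)$ with $f_o\in\mathcal F_L$ have a cover of radius $\epsilon LB$, uniformly on the ball, whose cardinality has logarithm*

$$O\big(h(h+n+c+\epsilon^{-2})\log(2h/\epsilon)\big).$$

*For the ReLU subclass, the term $\epsilon^{-2}$ can be omitted.*

We cannot discretize the weights, since they are unbounded. We instead discretize the linear subspace relating rescaled activations to rescaled slacks, which ranges over a compact set.

**Theorem 3** (Generalization bound for monDEQ). *Fix $L,\gamma>0$ and $\delta\in(0,1)$, and put $\Gamma=\max\{1,LB/\gamma\}$. With probability at least $1-\delta$, every $f_o\in\mathcal F_L$ satisfies*

$$L_0(f_o)\le\hat L_\gamma(f_o)+O\left(\sqrt{\frac{h(h+n+c+\Gamma^2)\log(2hc\Gamma)+\log(1/\delta)}{M}}\right).$$

*For the ReLU subclass, the term $\Gamma^2$ can be omitted.*

Both statements are proved in Appendix C, with absolute constants. For ReLU, the complexity term is the number of parameters times a logarithm that does not involve $W$. The PAC-Bayes bound of Pabbaraju et al. can be smaller when the weights are small, but it diverges as $W$ grows.

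## 5 Lower bounds

### 5.1 Number of iterations

An *averaged scheme* with $k$ steps fixes a step matrix $\Lambda$ and an arbitrary starting vector. It applies each step (4) to a convex combination of the starting vector and the earlier results $v^+$. Its output is a convex combination of the $k$ vectors $z$. All these choices may depend on the network and on $\epsilon$, but not on the input. This class includes Douglas-Rachford splitting, Halpern anchoring and scheduled restarts.

**Theorem 4** (Optimality of the iteration count). *For every $h\ge3$ and $0<\epsilon\le1/16$, there is a ReLU monDEQ with $m=1$, $U=I$ and $b=0$ for which every averaged scheme with error at most $\epsilon$ on the unit ball has*

$$k\ge\frac{\sqrt{h-2}}{350\,\epsilon^2}.$$

*Proof.* Compare the runs on two inputs. Equation 6 implies $\|\Delta v^+\|_\Lambda^2\le\|\Delta v\|_\Lambda^2+\|\Delta x\|^2$. By induction and convexity, the vectors $\Delta v$, $\Delta R(v)$ and $\Delta v^+$ have $\Lambda$-norm at most $\sqrt k\,\|\Delta x\|$ at every step. Let $\hat z$ be the output and put $\hat s=(I-W)\hat z-x$. Solving equation 5 for $z$ and $s$ and taking convex combinations gives

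$$\|\Lambda^{-1/2}\Delta\hat z\|\le\sqrt k\,\|\Delta x\|,\qquad\|\Lambda^{1/2}\Delta\hat s\|\le\sqrt k\,\|\Delta x\|. \tag{9}$$

We construct a network in which some inputs force the steps to be large, while others force them to be small. Put $\theta=4\epsilon$ and $\beta=1/(2\theta)\ge2$. Define a skew-symmetric $W$ through the slacks

$$s_1=z_1-\beta z_2-x_1,\qquad s_2=z_2+\beta z_1-\beta^2\sum_{j\ge3}z_j-x_2,$$

$$s_j=z_j+\beta^2z_2-x_j\quad(j\ge3).$$

For $t\in\{0,\theta\}$ and $j\ge3$, we have

$$f(\tfrac12e_1+te_j)=\tfrac12e_1+te_j,\qquad f(-\tfrac12e_1+te_2)=te_2 .$$

Indeed, in the first case $s_2=\beta/2-\beta^2t\ge0$ and all other slacks vanish. In the second case $s_1=\frac12-\beta t\ge0$, $s_2=0$, and the remaining slacks equal $\beta^2t\ge0$.

For the first pair of inputs, accuracy forces $\Delta\hat z_j\ge\theta-2\epsilon=\theta/2$. By equation 9, $\alpha_j\ge1/(4k)$ for every $j\ge3$.

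For the second pair, accuracy forces $\Delta\hat z_2\ge\theta/2$ and $\Delta\hat z_j\ge-\theta/2$. Hence $\Delta\hat s_j\ge(\beta^2-1)\theta/2$ for every $j\ge3$. Equation 9 now gives

$$\frac{h-2}{4k}\cdot\frac{(\beta^2-1)^2\theta^2}{4}\le k\theta^2 .$$

Therefore $k\ge\frac14(\beta^2-1)\sqrt{h-2}\ge3\sqrt{h-2}/(1024\epsilon^2)$. □

Separate step sizes are essential. Keep only neurons 1 and 2, let $\beta>1$ be arbitrary, and take $\Lambda=\alpha I$. Here $f(0)=0$ and $f(e_1)=e_1$. Accuracy $1/4$ at these two inputs forces $\Delta\hat z_1\ge\frac12$ and $\Delta\hat s_2\ge(\beta-1)/2$. Multiplying the inequalities in equation 9 gives $k\ge(\beta-1)/4$. Thus the usual scalar step size admits no condition-free bound, even at width two.

### 5.2 Number of examples

**Proposition 3.** *For every $N\ge1$ there are $N^2$ points of norm $\sqrt3$ in $\mathbb R^{2N+1}$ on which scalar-output ReLU monDEQs of width $3N+2$, with $\|W_o\|=\|U\|=m=1$, realize every sign pattern with margin $1/7$.*

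The construction is in Appendix D. Under the uniform distribution on these points, any sample of size at most $N^2/2$ is fitted with this margin by a network whose error is at least $1/2$. So the term $h^2$ in Theorem 3 is necessary already at constant $\Gamma$.

## 6 Conclusion

We showed that the absence of $W$ from the Lipschitz bound of a monDEQ extends, at fixed accuracy, to its effective depth, the size of the weights it needs, and its sample complexity. For averaged Peaceman-Rachford schemes with fixed diagonal steps, the worst-case iteration count is $\Theta(\sqrt h/\epsilon^2)$.

Our results assume exact arithmetic and have not been tested experimentally. We have not shown that the worst-case steps of Theorem 1 can be computed efficiently, although the distributional steps have a closed form. We do not claim that the exponents in Theorem 2 are optimal. It also remains open whether step sizes that change between iterations can beat $\sqrt h$.

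## A Proofs of Lemma 1 and Corollary 1

*Proof of Lemma 1.* Add the vectors $\tau e_1,\dots,\tau e_h$ to $Z$, with $\tau\in(0,1]$ small enough that the hypothesis still holds. Let $Y$ be the convex hull of $\{(\zeta_1^2,\dots,\zeta_h^2):\zeta\in Z\}$. This set is compact and contains a strictly positive vector. Hence $\prod_jy_j$ attains its maximum over $Y$ at a strictly positive $y^*$. First-order optimality gives

$$\sum_jy_j/y_j^*\le h\qquad(y\in Y).$$

Put $D=\operatorname{diag}(y^*)^{1/2}$. Then $\|D^{-1}\zeta\|^2\le h$ on $Z$. Since $y^*\in Y$, every $\eta\in S$ satisfies

$$\|D\eta\|^2=\sum_jy_j^*\eta_j^2\le\max_{\zeta\in Z}\sum_j\zeta_j^2\eta_j^2\le C^2 .$$

If $Z$ lies in the unit ball, then $\sum_jy_j^*\le1$, so $\|D\|\le1$. □

*Proof of Corollary 1.* The matrix inverted in equation 4 is triangular with positive diagonal, so the iteration is defined. Use the norm $\|v\|_*^2=v^TT\Lambda^{-1}v$. Equations 5 and 8 give

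$$\|\Delta v^+\|_*^2\le\|\Delta v\|_*^2-4\langle\Delta z,T\Delta s\rangle\le\|\Delta v\|_*^2-2\|W_o\Delta z\|^2+2L^2\|\Delta x\|^2 .$$

Summing as in Theorem 1 shows that $W_of_k$ is $L$-Lipschitz, and that

$$2k\,\|W_of_k(x)-W_of(x)\|^2\le\|v^*(x)-v^*(0)\|_*^2 .$$

For the original network, equation 8 implies $\sum_j|\Delta f_j\,(T\Delta s)_j|\le L^2\|\Delta x\|^2/2$. By the three-input argument of Proposition 1, the vectors $f(x)-f(0)$ and $T(s(y)-s(0))$ satisfy the hypothesis of Lemma 1 with $C=3L^2B^2$. Take the resulting $D$, and set $\Lambda=\omega TD^2$ with $\omega=\sqrt h/C$. Then

$$\|v^*(x)-v^*(0)\|_*^2\le\big(\sqrt{h/\omega}+C\sqrt\omega\big)^2=12\sqrt h\,L^2B^2 .$$

The error is therefore at most $\epsilon LB$ once $k\ge6\sqrt h/\epsilon^2$. □

## B Proof of Theorem 2

Dividing both $I-W$ and $u$ by $m$ leaves the equilibrium unchanged, so assume $m=1$. Then $K=-W$ satisfies $K\succeq0$. By positive homogeneity, it suffices to treat $\|u\|=1$.

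**Construction** Take $D$ from Proposition 1 with $U=I$, $b=0$ and $B=1$. Set

$$\lambda=\epsilon^2/4,\qquad\mu=\lambda/h,\qquad\tau=\lambda/\sqrt h,$$

$$G=DKD,\qquad G_\lambda=G(I+\lambda G)^{-1},\qquad E=D+\tau I,$$

and define

$$\bar W=-E^{-1}(G_\lambda+\mu I)E^{-1}.$$

Since $G\succeq0$, every vector can be written as $p=w+\lambda Gw$. Then $G_\lambda p=Gw$ and $\langle p,G_\lambda p\rangle\ge\lambda\|G_\lambda p\|^2$. So $G_\lambda\succeq0$ and $\|G_\lambda\|\le1/\lambda$. It follows that $I-\bar W\succeq I$ and

$$\|I-\bar W\|\le1+\frac{1/\lambda+\mu}{\tau^2}=1+\frac{64h}{\epsilon^6}+\frac4{\epsilon^2}\le\frac{69h}{\epsilon^6}.$$

**Error** Let $(z,s)$ and $(\bar z,\bar s)$ be the equilibria and slacks of the two networks at $u$. Put

$$p=D^{-1}z,\qquad g=Gp,\qquad\bar p=E^{-1}\bar z,\qquad\bar g=G_\lambda\bar p .$$

Then

$$Ds=D(z-u)+g,\qquad E\bar s=E(\bar z-u)+\bar g+\mu\bar p .$$

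From $\langle z,s\rangle=0$ we get $\|z\|^2\le\langle z,u\rangle$, and hence $\|z-u\|\le1$. Proposition 1 gives $\|p\|\le\sqrt h$ and $\|g\|\le\frac32+1=\frac52$.

Write $d=\bar p-p$ and $e=\|\bar z-z\|$. The pairs $(p,Ds)$ and $(\bar p,E\bar s)$ each consist of orthogonal nonnegative vectors. Therefore

$$\begin{aligned}
0&\ge\langle d,E\bar s-Ds\rangle\\
&=\langle Ed,\bar z-z\rangle+\langle d,\bar g-g\rangle+\Big(\mu\|d\|^2+\langle d,\mu p+\tau(z-u)\rangle\Big).
\end{aligned}$$

We bound the three terms from below.

1. Since $Ed=\bar z-z-\tau p$, the first is at least $e^2-\lambda e$.
2. Since $\bar g-g=G(d-\lambda\bar g)$ and $G\succeq0$, the second is at least $\lambda\langle\bar g,\bar g-g\rangle\ge-\lambda\|g\|^2/4\ge-25\lambda/16$.
3. Completing the square, the third is at least $-(\mu\sqrt h+\tau)^2/(4\mu)=-\lambda$.

Thus $e^2\le\frac{\epsilon^2}4\left(e+\frac{41}{16}\right)$. If $e>\epsilon$, then, as $\epsilon\le1$, the right side is less than $(\frac14+\frac{41}{64})e^2<e^2$. This is a contradiction, so $e\le\epsilon$. □

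## C Proofs of Proposition 2 and Theorem 3

*Proof of Proposition 2.* Networks with $U=0$ contribute only the zero map. For every other network, fix $D$ from Proposition 1. Put $\hat U=U/\|U\|$ and $\hat W_o=rW_o/(LB)$. Both have norm at most 1, and

$$f_o(x)-f_o(0)=LB\,\hat W_o\zeta(x).$$

We assign each network a type from a finite set, and show that networks of the same type are close. Throughout, set

$$H=3\sqrt h,\qquad\rho=\epsilon^2/4,\qquad\nu=\epsilon^2/(700h^2).$$

**The linear part** Define

$$\psi(x)=(u,\zeta,p,q)=\big(\hat Ux/B,\ \zeta(x),\ D^{-1}\zeta(x),\ D\eta(x)\big)\in\mathbb R^{4h}.$$

By Proposition 1, $\|\psi(x)\|\le H$. By equation 2, $\sum_j|p_jq_j|\le\frac14$. Moreover, $\psi(x)$ lies in the subspace

$$V=\big\{(u,\zeta,p,q):\ p=D^{-1}\zeta,\ \ q=D\big(m^{-1}(I-W)\zeta-u\big)\big\}.$$

Let $P$ be the orthogonal projection onto $V$. Strong monotonicity says that the quadratic form

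$$Q(u,\zeta,p,q)=\langle p,q\rangle+\langle\zeta,u\rangle-\|\zeta\|^2$$

is nonnegative on $V$. This form is the same for all networks, and its matrix has norm at most 2.

The unit ball of a $d$-dimensional normed space can be partitioned into at most $(5/\nu)^d$ sets of diameter at most $\nu$. The first part of the type records which sets contain $P$, $\hat U$ and $\hat W_o$, using the spectral norm. There are at most $(5/\nu)^{16h^2+hn+hc}$ possibilities.

**The activations** Partition $[-H,H]$ into the central interval $[-\nu,\nu]$ and intervals on which absolute values vary by a factor of at most $1+\rho$. This takes $N=O(\epsilon^{-2}\log(2h/\epsilon))$ intervals, and divides $[-H,H]^2$ into $N^2$ cells.

Call a set of cells a *chain* if none of them is both strictly above and strictly to the right of another. The cells visited by $(p_j(x),q_j(x))$ form a chain, since activation and slack move in opposite directions. Every chain is contained in a staircase from the top-left cell to the bottom-right cell, and there are at most $4^N$ staircases. The second part of the type records such a staircase for each neuron.

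For ReLU, at every input either $p_j$ or $q_j$ equals its minimum over the ball. The visited cells therefore lie in an L-shaped chain determined by its corner. We record this chain instead, with at most $N^2$ possibilities. In both cases, the total number of types satisfies the claimed bound.

**Comparing two networks** Take two networks of the same type, mark the second with primes, and let $\Delta$ denote their difference at a common input. The points $(p_j,q_j)$ and $(p_j',q_j')$ lie in the same chain. There are three cases.

- If they share neither a row nor a column, then $\Delta p_j\Delta q_j\le0$.
- If they share a noncentral column, then $|\Delta p_j|\le\rho\min(|p_j|,|p_j'|)$, so $\Delta p_j\Delta q_j\le\rho(|p_jq_j|+|p_j'q_j'|)$. The same bound holds for a noncentral row.
- If they share the central row or column, then $\Delta p_j\Delta q_j\le4\nu H$.

Summing over $j$ gives $\langle\Delta p,\Delta q\rangle\le\rho/2+4\nu Hh$.

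Next, $\xi=\psi-\psi'$ satisfies $\|\xi\|\le2H$ and $\|\xi-P\xi\|=\|(P-P')\psi'\|\le\nu H$. Hence

$$Q(\xi)\ge Q(P\xi)-8\nu H^2\ge-8\nu H^2 .$$

Also $\langle\Delta\zeta,\Delta u\rangle\le2\nu$. Combining these inequalities,

$$\|\Delta\zeta\|^2\le\rho/2+4\nu Hh+2\nu+8\nu H^2\le\epsilon^2/8+86h^2\nu\le\epsilon^2/4 .$$

Thus $\|\hat W_o\zeta-\hat W_o'\zeta'\|\le\epsilon/2+\nu\le\epsilon$. One representative of each type gives the cover. □

*Proof of Theorem 3.* We first reduce to bounded offsets. Write $f_o=g+o$ with $o=f_o(0)$, so that $\|g(x)\|\le LB$. The losses $L_0$ and $\hat L_\gamma$ depend only on comparisons

$$o_y-o_j\le t+g_j(x)-g_y(x),\qquad t\in\{0,\gamma\},$$

whose right sides have absolute value less than $4\Gamma\gamma$. Sort the entries of $o$, and shrink every consecutive gap larger than $4\Gamma\gamma$ to that value. No comparison changes. After a common shift, we may assume $o\in[0,4c\Gamma\gamma]^c$.

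Cover this cube by a grid of spacing $\gamma/8$, and apply Proposition 2 with $\epsilon=1/(8\Gamma)$. This gives a finite set $\mathcal G$, independent of the sample, with

$$\log|\mathcal G|=O\big(h(h+n+c+\Gamma^2)\log(2hc\Gamma)\big),$$

where $\Gamma^2$ is absent for ReLU. Each $f_o$ is within $\gamma/4$ of some $\tilde f\in\mathcal G$, in every coordinate and on the whole ball. By Hoeffding's inequality and a union bound over $\mathcal G$, with probability at least $1-\delta$,

$$L_0(f_o)\le L_{\gamma/2}(\tilde f)\le\hat L_{\gamma/2}(\tilde f)+\sqrt{\frac{\log(|\mathcal G|/\delta)}{2M}}$$

for all $f_o$. Finally, $\hat L_{\gamma/2}(\tilde f)\le\hat L_\gamma(f_o)$. □

## D Proof of Proposition 3

We use inequalities of the kind with which Hrubeš & Talebanfard (2023) separate the edges of a bipartite graph from its non-edges. The points are $x_{ij}=(e_i,e_j,-1)$ for $1\le i,j\le N$. Given labels $Y\in\{0,1\}^{N\times N}$, define the cone

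$$\mathcal C=\Big\{(a,a',t)\ge0:\ \sum_ia_i\le t,\quad a_j'\le\sum_iY_{ij}a_i\ \text{ for all }j\Big\}.$$

If $Y_{ij}=0$, then $a_i+a_j'\le t$ on $\mathcal C$, so $x_{ij}$ projects to $0$.

If $Y_{ij}=1$, then $z^*=\frac13(e_i,e_j,1)$ belongs to $\mathcal C$. The residual $x_{ij}-z^*=\frac23(e_i,e_j,-2)$ is orthogonal to $z^*$. It has nonpositive inner product with all of $\mathcal C$, since $a_i\le t$ and $a_j'\le t$ there. So $x_{ij}$ projects to $z^*$. In both cases, the last coordinate of the projection is $Y_{ij}/3$.

Write $\mathcal C=\{z\ge0:Az\le0\}$, where $A$ has $N+1$ rows, and take

$$W=\beta\begin{bmatrix}0&-A^T\\A&0\end{bmatrix},\qquad U=\begin{bmatrix}I\\0\end{bmatrix},\qquad b=0 .$$

This monDEQ has width $3N+2$, and $m=1$ because $W$ is skew-symmetric. Its equilibrium $(z,w)$ satisfies $w=\sigma(\beta Az)$ and $z=\sigma(x-\beta A^Tw)$. These are the optimality conditions for

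$$\min_{z\ge0}\ \|z-x\|^2+\beta^2\|\sigma(Az)\|^2 .$$

As $\beta\to\infty$, the minimizer converges to the projection of $x$ onto $\mathcal C$. The output $t-\frac16$ therefore tends to $\frac16$ when $Y_{ij}=1$, and to $-\frac16$ when $Y_{ij}=0$. A sufficiently large $\beta$ gives margin $1/7$ at all $N^2$ points. □
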